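\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\ba{\bm{a}}\def\bx{\bm{x}}\def\by{\bm{y}}\def\bz{\bm{z}}
\def\bu{\bm{u}}\def\bv{\bm{v}}\def\bw{\bm{w}}\def\bh{\bm{h}}
\def\bp{\bm{p}}\def\bq{\bm{q}}
\def\BA{\bm{A}}\def\BB{\bm{B}}\def\BG{\bm{G}}\def\BH{\bm{H}}\def\BI{\bm{I}}
\def\BN{\bm{N}}\def\BV{\bm{V}}\def\BW{\bm{W}}\def\BX{\bm{X}}\def\BZ{\bm{Z}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\PP{\mathbb{P}}
\def\CP{\mathcal{P}}\def\CL{\mathcal{L}}\def\CS{\mathcal{S}}
\def\CT{\mathcal{T}}\def\CN{\mathcal{N}}
\def\one{\mathds{1}}
\def\tlb{\vartheta_{\mathrm{lb}}}\def\tup{\vartheta_{\mathrm{up}}}
\def\eup{\varepsilon_{\mathrm{up}}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the recovery guarantee for truncated Riemannian gradient descent on phaseless equations}
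\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the theorem of Cai and Wei that truncated Riemannian gradient descent solves $|\BA\bx|^2=\by$ at a linear rate from $O(n)$ Gaussian measurements. Two observations drive the argument. The projected gradient is determined by a sample covariance matrix with bounded weights, so a single estimate allows it to be replaced by a Gaussian average. The retraction coincides with the projection onto the positive semidefinite cone, so it cannot increase the error. The explicit basin of attraction and stepsize range of the original theorem are both recovered.
\end{abstract}

%-------------------------------------
\section{Introduction}

Real phase retrieval asks for a vector $\bx\in\R^n$, up to sign, from the equations
\begin{equation}\label{eq:problem}
y_k=(\ba_k^\top\bx)^2,\qquad k=1,\dots,m.
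\end{equation}
We work in the Gaussian model, where the vectors $\ba_k\sim\CN(0,\BI_n)$ are independent and form the rows of a matrix $\BA$. The equations are linear in $\BX=\bx\bx^\top$, which is the starting point of the convex program PhaseLift \cite{CSV}. Among nonconvex methods, Wirtinger Flow \cite{CLS} succeeds with $O(n\log n)$ equations. Chen and Cand\`es \cite{CC} reached the optimal order $O(n)$ by discarding, at each step, the equations that have too much influence on the gradient.

Cai and Wei \cite{CW} combined truncation with gradient descent on the manifold of rank-$1$ positive semidefinite matrices. Their main theorem states that the resulting algorithm, TRGrad, converges locally at a linear rate with $O(n)$ equations. Its proof rests on two properties of the truncated sensing operator: good conditioning on tangent spaces, and weak correlation between tangent and normal directions. These are derived from six auxiliary families of events, an $\ell_1$ estimate taken from \cite{CC}, uniform bounds for two kinds of truncated random matrices, and a term-by-term estimate of a quartic sum. A further perturbation lemma handles the retraction. More recently, Cai, Li and Li \cite{CLL} analyzed a variant with a weighted metric for complex measurements, again through a restricted near-isometry property. The untruncated iteration for the population loss is studied in \cite{HLZ}.

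Our probabilistic argument belongs to a different line of work, which starts by counting sample points in regions cut out by half-spaces \cite{VC}. Such counts were used for phase retrieval in \cite{BR,DR,TV}. The closest precedent is the work of Tan and Vershynin \cite{TV}, who combine them with chaining to bound sample covariance matrices restricted to wedges. In place of chaining we integrate over level sets, as Koltchinskii and Mendelson \cite{KM} did to bound smallest singular values. Comparing empirical and population gradients uniformly is also an established strategy \cite{MBM}. Li, Ruan and Zhang \cite{LRZ} carry it out for robust phase retrieval by writing a bounded weight as a mixture of indicators, a device that we use as well.

\paragraph{Main contributions}
We give a simpler proof of \cite[Theorem~2.1]{CW}, including its explicit constants. The simplification has two sources.
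\begin{itemize}
\item We factor the residual as $y_k-(\ba_k^\top\bz)^2=\ba_k^\top(\bx+\bz)\cdot\ba_k^\top(\bx-\bz)$. When the gradient is paired with a tangent matrix, each summand becomes a product of four linear forms, two of which are bounded by the truncation. One second-moment estimate therefore controls the whole sampling error, relative to the current distance from $\BX$. Tangent and normal directions are separated only after passing to Gaussian averages, where the required bounds take a few lines.
\item A tangent matrix has at most one positive eigenvalue, as noted in \cite{CW} for the purpose of implementation. The retraction is thus a projection onto a convex set containing $\BX$, and needs no perturbation analysis.
\end{itemize}
The only outside results we use are Hoeffding's inequality, the size of a net of the sphere, and the standard bound on the singular values of a Gaussian matrix. The proof also gives a larger basin of attraction, and its conclusion holds for all signals at once.

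\paragraph{Outline and notation}
Section~\ref{sec:alg} recalls the algorithm and states the results. Section~\ref{sec:proofs} derives them from one probabilistic estimate, which is proved in Section~\ref{sec:tech}. Section~\ref{sec:conclusion} lists some further questions.

Vectors and matrices are set in bold. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\xi$ for a standard normal variable. The symbols $\E$ and $\PP$ denote integration over a fresh standard Gaussian $\ba$ (or over $\xi$), with everything else held fixed, even if it depends on the data. We put
\[
\E_m[f]=\frac1m\sum_{k=1}^m f(\ba_k),\qquad \PP_m(S)=\E_m[\one_S],\qquad \Delta[f]=\E_m[f]-\E[f].
\]
We write $m\gtrsim n$ for $m\ge Cn$, and $\Omega(m)$ for a quantity that is at least $cm$. The positive constants $C$ and $c$ depend only on the truncation and accuracy parameters in the statement concerned.

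%-------------------------------------
\section{Truncated Riemannian gradient descent}\label{sec:alg}

\subsection{The algorithm}
Let $\BZ=\bz\bz^\top\neq\bm 0$ and $\bu=\bz/\|\bz\|$. The tangent space at $\BZ$, and the orthogonal projection of a symmetric matrix $\BB$ onto it, are
\[
T_{\bz}=\{\bu\bw^\top+\bw\bu^\top:\bw\in\R^n\},\qquad
\CP_{\bz}(\BB)=\BB-(\BI-\bu\bu^\top)\BB(\BI-\bu\bu^\top).
\]
Given truncation parameters $\tau_x,\tau_z,\tau_h>0$, the $k$-th equation is \emph{accepted} at $\bz$ if
\begin{equation}\label{eq:rules}
\sqrt{y_k}\le\tau_x\sqrt{\frac{\|\by\|_1}{m}},\qquad
|\ba_k^\top\bz|\le\tau_z\|\bz\|,\qquad
\bigl|y_k-(\ba_k^\top\bz)^2\bigr|\le\tau_hR\,\frac{|\ba_k^\top\bz|+\sqrt{y_k}}{\|\bz\|},
\end{equation}
where $R=\frac1m\sum_j|y_j-(\ba_j^\top\bz)^2|$. From $\BZ_l=\bz_l\bz_l^\top$, TRGrad computes\footnote{The factor $1/m$ is not displayed in \cite[Algorithm~2]{CW}. It is present in the proof there, and the stepsize range refers to this normalization.}
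\[
\BG_l=\frac1m\sum_{k\text{ accepted at }\bz_l}\bigl(y_k-(\ba_k^\top\bz_l)^2\bigr)\ba_k\ba_k^\top,
\qquad
\BZ_{l+1}=\CT_1\bigl(\BZ_l+\alpha_l\CP_{\bz_l}(\BG_l)\bigr).
\]
The retraction $\CT_1$ returns the nearest positive semidefinite matrix of rank at most one. In other words, it keeps the largest eigenvalue if that is positive, and sets all other eigenvalues to zero.

\subsection{Main result}
The truncation parameters affect the rate through a single number,
\begin{equation}\label{eq:theta}
\vartheta=\min\ \frac{2\,\E\bigl[(\ba^\top\bu)^2(\ba^\top\bw)^2\,
\one_{\{|\ba^\top\bv_1|\le0.95\tau_x,\ |\ba^\top\bu|\le\tau_z,\ |\ba^\top\bv_2|\le1.2\tau_h\}}\bigr]}{1+(\bu^\top\bw)^2},
\end{equation}
where $\ba\sim\CN(0,\BI_4)$ and the minimum runs over unit vectors $\bu,\bw,\bv_1,\bv_2\in\R^4$. This is the minimum of a positive continuous function on a compact set, so $\vartheta>0$. Taking $\bu\perp\bw$ shows that $\vartheta\le2$.

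\begin{theorem}[Main result]\label{thm:main}
Fix $\tau_x,\tau_z,\tau_h,\delta>0$ and let $m\gtrsim n$. With probability at least $1-e^{-\Omega(m)}$, the following holds for all $\bx\ne\bm0$ and all $0<\varepsilon_0\le1/6$. If $\BZ_0=\bz_0\bz_0^\top$ satisfies $\|\BZ_0-\BX\|_F\le\varepsilon_0\|\BX\|_F$, and the stepsizes $\alpha_l>0$ satisfy
\begin{equation}\label{eq:nu}
\nu(\alpha_l):=\max\{1-\vartheta\alpha_l,\ 3\alpha_l-1\}+(3\varepsilon_0+\delta)\alpha_l+\varepsilon_0\le\nu_g<1,
\end{equation}
then the iterates of TRGrad obey
\begin{equation}\label{eq:linear}
\|\BZ_{l+1}-\BX\|_F\le\nu_g\|\BZ_l-\BX\|_F\qquad\text{for all }l\ge0.
\end{equation}
\end{theorem}

Condition \eqref{eq:nu} can be met for all positive truncation parameters: the choice $\alpha_l=1/3$ and $\varepsilon_0=\delta=\vartheta/12$ gives $\nu_g=1-5\vartheta/36$. This is the qualitative assertion of \cite[Theorem~2.1]{CW}. The quantitative assertion involves a constant $\rho_3>0$ and the following quantities, in which each $o(1)$ may be any nonnegative number:
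\begin{gather*}
\vartheta_2=\E[\xi^2\one_{\{|\xi|\le\tau_z\}}],\qquad
\vartheta_1=\E[\xi^4\one_{\{|\xi|\le\tau_z\}}]-\vartheta_2,\qquad
\tau_{h,z}=\tau_z+\sqrt{0.3\tau_h(\tau_z+1.2\tau_x)+\tau_z^2},\\
\rho_1=10\tau_z^3e^{-0.49\tau_z^2}+o(1),\qquad
\rho_2=6\tau_z^2\tau_he^{-0.64\tau_h^2}+4\tau_z^2\tau_xe^{-0.39\tau_x^2}+o(1),\\
\rho_4=\rho_3+6\tau_h\tau_{h,z}^2e^{-0.64\tau_h^2}+o(1),\qquad
\eup=(1+16\varepsilon_0)^{-1/2}-\varepsilon_0,\\
\tlb=2\min\{\vartheta_1,\ \vartheta_2-\rho_1-\rho_2\},\qquad
\tup=\max\{\vartheta_1+\vartheta_2+\rho_1,\ 2(\vartheta_2+\rho_1)\}.
\end{gather*}

\begin{corollary}[Explicit form of the theorem of Cai and Wei]\label{cor:CW}
Suppose that $\tau_z\ge2$, $0.9\tau_x\ge1$, $1.15\tau_h\ge1$ and $\tlb>\sqrt{\rho_4\tup}$. Let
\begin{equation}\label{eq:CW}
0<\varepsilon_0\le\frac12\sqrt{\frac{\rho_3}{3(\tau_z^4+5\tau_z^3+8\tau_z^2+2\tau_h^2)}},
\qquad
\alpha_l\in\left[\frac{1-\eup}{\tlb-\sqrt{\rho_4\tup}},\ \frac{1+\eup}{\tup+\sqrt{\rho_4\tup}}\right].
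\end{equation}
If $m\gtrsim n$, then with probability at least $1-e^{-\Omega(m)}$, \eqref{eq:linear} holds with $\nu_g=\eup+\varepsilon_0<1$ whenever $\|\BZ_0-\BX\|_F\le\varepsilon_0\|\BX\|_F$.
\end{corollary}

We add three comments on the relation to \cite{CW}.
\begin{itemize}
\item The assumptions in the first sentence of the corollary are also in force there. The bounds on $\tau_x,\tau_z,\tau_h$ are the hypotheses of \cite[Lemmas~5.3 and~5.4]{CW}, from which $\rho_1,\rho_2,\rho_4$ arise. The last inequality is required there for the stepsize interval to be valid.
\item Further upper bounds on $\varepsilon_0$ are imposed in \cite{CW}, and we do not need them. The derivation there also suggests $16\varepsilon_0^2$ in place of $16\varepsilon_0$ in $\eup$. Our proof covers both readings.
\item The radius in \eqref{eq:CW} is below $0.04$ and tends to zero as $\tau_z$ grows. The radius in Theorem~\ref{thm:main} need not shrink. Whenever $\tau_x,\tau_z,\tau_h\ge4$, the bounds \eqref{eq:thetalow} and \eqref{eq:psi} below give $\vartheta\ge1.85$. Then $\varepsilon_0=1/6$, $\delta=1/10$ and $\alpha_l=2/5$ give $\nu_g=2/3$.
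\end{itemize}

%-------------------------------------
\section{Proofs of main results}\label{sec:proofs}

Let $\CS_r$ be the family of subsets of $\R^n$ that can be formed from at most $r$ half-spaces $\{\ba:\ba^\top\bv\le t\}$ by unions, intersections and complements. Randomness enters the proof only through the next statement, which is proved in Section~\ref{sec:tech}.

\begin{theorem}[Uniform truncated covariance]\label{thm:cov}
Fix $\eta>0$ and let $m\gtrsim n$. With probability at least $1-e^{-\Omega(m)}$,
\begin{equation}\label{eq:cov}
\bigl\|\Delta[\one_S\,\ba\ba^\top]\bigr\|\le\eta\qquad\text{for all }S\in\CS_{10}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:weights}
Assume \eqref{eq:cov}, and let $\bp,\bq\in\R^n$ be nonzero. Then
\begin{equation}\label{eq:l1}
\E_m\bigl[|\ba^\top\bp|\,|\ba^\top\bq|\bigr]\ge(2/\pi-2\eta)\|\bp\|\|\bq\|.
\end{equation}
If $|\ba^\top\bp|\le K$ and $|\ba^\top\bq|\le L$ for all $\ba$ in a set $S\in\CS_8$, then
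\begin{equation}\label{eq:weights}
\bigl\|\Delta[\one_S\,(\ba^\top\bp)(\ba^\top\bq)\,\ba\ba^\top]\bigr\|\le2\eta KL.
\end{equation}
\end{corollary}

\begin{proof}
Put $\sgn(0)=1$. The function $f_{s,t}=\one_S\sgn(\ba^\top\bp-s)\sgn(\ba^\top\bq-t)$ is a difference of the indicators of two sets in $\CS_{10}$, so $\|\Delta[f_{s,t}\,\ba\ba^\top]\|\le2\eta$. This gives \eqref{eq:weights}, because
\[
\one_S\,(\ba^\top\bp)(\ba^\top\bq)=\frac14\int_{-K}^K\int_{-L}^Lf_{s,t}\,dt\,ds.
\]
For \eqref{eq:l1}, let $\bp,\bq$ be unit vectors and take $S=\R^n$. Then $\Delta[|\ba^\top\bp||\ba^\top\bq|]=\bp^\top\Delta[f_{0,0}\,\ba\ba^\top]\bq\ge-2\eta$. With $c=\bp^\top\bq$ and independent standard normal variables $\xi_1,\xi_2$, polarization gives
\[
\E\bigl[|\ba^\top\bp||\ba^\top\bq|\bigr]=\tfrac12\,\E\bigl|(1+c)\xi_1^2-(1-c)\xi_2^2\bigr|.
\]
This is even and convex in $c$. It is therefore at least its value at $c=0$, which is $(\E|\xi|)^2=2/\pi$.
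\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:cov} with
\[
\eta=\min\Bigl\{0.003,\ \frac{\delta}{4\tau_z(2\tau_x+\tau_z)}\Bigr\}.
\]
The rest of the proof is deterministic. By induction, it is enough to show that one step of size $\alpha$, from a point $\BZ=\bz\bz^\top$ with $\|\BZ-\BX\|_F\le\varepsilon_0\|\BX\|_F$, multiplies the error by at most $\nu(\alpha)$. Such a point is nonzero, so the step is defined. Since $\BX$ is a fixed point, we may assume $\BZ\ne\BX$. By homogeneity and a choice of sign, we may also assume $\|\bx\|=1$ and $\bx^\top\bz\ge0$. Write $\CP=\CP_{\bz}$ and
\[
\bu=\frac{\bz}{\|\bz\|},\qquad \bh=\bx-\bz,\qquad \bp=\bx+\bz,\qquad
\BH=\BX-\BZ=\tfrac12(\bh\bp^\top+\bp\bh^\top).
\]
Let $\bx_\perp=(\BI-\bu\bu^\top)\bx$. The normal part of the error is $\BN=\BH-\CP\BH=\bx_\perp\bx_\perp^\top$. Since $\|\bx_\perp\|=\|(\BI-\bu\bu^\top)\BH\|_F\le\|\BH\|_F\le\varepsilon_0$ and $\|\bz\|^2=\|\BZ\|_F\le1+\varepsilon_0$, we have
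\begin{equation}\label{eq:geom}
\|\BN\|_F=\|\bx_\perp\|^2\le\varepsilon_0\|\BH\|_F,\qquad
\frac{\|\bp\|}{\|\bz\|}\ge1+\frac{\bu^\top\bx}{\|\bz\|}\ge1+\sqrt{\frac{1-\varepsilon_0^2}{1+\varepsilon_0}}\ge1.91.
\end{equation}
Throughout, $\BW=\bu\bw^\top+\bw\bu^\top$ is an arbitrary element of $T_{\bz}$ of unit norm, so that
\begin{equation}\label{eq:W}
\|\BW\|_F^2=2\|\bu\|^2\|\bw\|^2+2(\bu^\top\bw)^2=1.
\end{equation}
In particular $\|\bw\|\le1/\sqrt2$. The same formula applied to $2\BH$ gives $\|\bh\|\|\bp\|\le\sqrt2\|\BH\|_F$.

\paragraph{Step 1: The accepted equations}
For real $b,c$ we have $|b^2-c^2|=(|b|+|c|)\min\{|b-c|,|b+c|\}$. Hence \eqref{eq:rules} says precisely that $\ba_k$ lies in the set
\[
S=\bigl\{\ba:\ |\ba^\top\bx|\le t_x,\ \ |\ba^\top\bu|\le\tau_z,\ \ \min\{|\ba^\top\bh|,|\ba^\top\bp|\}\le t_h\bigr\}\in\CS_8,
\]
where $t_x=\tau_x(\E_m[(\ba^\top\bx)^2])^{1/2}$ and $t_h=\tau_h\E_m[|\ba^\top\bh||\ba^\top\bp|]/\|\bz\|$. Applying \eqref{eq:cov} to the set $\R^n$, and then using \eqref{eq:l1} and \eqref{eq:geom}, we get
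\begin{equation}\label{eq:thresholds}
0.95\tau_x\le t_x\le2\tau_x,\qquad t_h\ge0.63\cdot1.91\,\tau_h\|\bh\|\ge1.2\tau_h\|\bh\|.
\end{equation}

\paragraph{Step 2: Passing to the Gaussian average}
The algorithm uses $\BG=\E_m[\one_S(\ba^\top\BH\ba)\ba\ba^\top]$. With the same set $S$, define a self-adjoint operator on symmetric matrices by
\[
\CL\BB=\E[\one_S(\ba^\top\BB\ba)\ba\ba^\top].
\]
Since $\ba^\top\BH\ba=(\ba^\top\bp)(\ba^\top\bh)$ and $\ba^\top\BW\ba=2(\ba^\top\bu)(\ba^\top\bw)$,
\begin{equation}\label{eq:factor}
\langle\BG-\CL\BH,\BW\rangle=2\,\bw^\top\Delta\bigl[\one_S(\ba^\top\bp)(\ba^\top\bu)\,\ba\ba^\top\bigr]\bh.
\end{equation}
On $S$ we have $|\ba^\top\bu|\le\tau_z$ and $|\ba^\top\bp|\le2\tau_x+\tau_z\|\bz\|\le(2\tau_x+\tau_z)\|\bp\|$, the last step because $\bx^\top\bz\ge0$. By \eqref{eq:weights} and the choice of $\eta$, the right side of \eqref{eq:factor} is at most $\delta\|\bp\|\|\bh\|\|\bw\|\le\delta\|\BH\|_F$. Therefore
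\begin{equation}\label{eq:sampling}
\|\CP(\BG-\CL\BH)\|_F\le\delta\|\BH\|_F.
\end{equation}

\paragraph{Step 3: Bounds for the Gaussian average}
By \eqref{eq:thresholds}, $S$ contains the region appearing in \eqref{eq:theta}, with $\bv_1=\bx$ and $\bv_2=\bh/\|\bh\|$. The vectors $\bu,\bw,\bv_1,\bv_2$ span at most four dimensions, so \eqref{eq:theta} and \eqref{eq:W} give
\[
\vartheta\le\langle\CL\BW,\BW\rangle=\E[\one_S(\ba^\top\BW\ba)^2]\le\E[(\ba^\top\BW\ba)^2]=4\|\bw\|^2+8(\bu^\top\bw)^2\le3.
\]
Thus the eigenvalues of $\CP\CL\CP$ on $T_{\bz}$ lie in $[\vartheta,3]$. By the Cauchy--Schwarz inequality,
\[
\langle\CL\BN,\BW\rangle\le\bigl(\E[(\ba^\top\bx_\perp)^4]\;\E[(\ba^\top\BW\ba)^2]\bigr)^{1/2}\le3\|\BN\|_F,
\]
so $\|\CP\CL\BN\|_F\le3\|\BN\|_F$. Let $\BV=\BZ+\alpha\CP\BG$ be the update before retraction. We use the tangent--normal splitting of \cite{WCCL,CW}, with $\CL$ in place of the sampled operator:
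\[
\BX-\BV=(\CP-\alpha\CP\CL\CP)\BH-\alpha\CP\CL\BN-\alpha\CP(\BG-\CL\BH)+\BN.
\]
By the preceding bounds, \eqref{eq:geom} and \eqref{eq:sampling}, the four terms have norms at most $\|\BH\|_F$ times
\[
\max\{1-\vartheta\alpha,\ 3\alpha-1\},\qquad 3\varepsilon_0\alpha,\qquad \delta\alpha,\qquad \varepsilon_0,
\]
respectively. Hence $\|\BV-\BX\|_F\le\nu(\alpha)\|\BH\|_F$.

\paragraph{Step 4: The retraction}
Write $\BV=\BV_+-\BV_-$, where $\BV_\pm\succeq0$ and $\BV_+\BV_-=\bm0$. Since $\BV\in T_{\bz}$, its quadratic form vanishes on the hyperplane $\bu^\perp$. So $\BV$ has at most one positive eigenvalue, and $\CT_1(\BV)=\BV_+$. As $\BX\succeq0$,
\[
\|\BV-\BX\|_F^2=\|\BV_+-\BX\|_F^2+2\langle\BV_-,\BX\rangle+\|\BV_-\|_F^2\ge\|\CT_1(\BV)-\BX\|_F^2.
\]
Together with Step~3, this gives $\|\CT_1(\BV)-\BX\|_F\le\nu(\alpha)\|\BZ-\BX\|_F$.
\end{proof}

What remains for Corollary~\ref{cor:CW} is a comparison of constants.

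\begin{proof}[Proof of Corollary~\ref{cor:CW}]
Let $\psi(t)=\E[\xi^4\one_{\{|\xi|>t\}}]$. Among events $F$ of probability $\PP(|\xi|>t)$, the quantity $\E[\xi^4\one_F]$ is largest for $F=\{|\xi|>t\}$. Since $2b^2c^2\le b^4+c^4$, it follows that
\[
\E[(\ba^\top\bu)^2(\ba^\top\bw)^2\one_{\{|\ba^\top\bv|>t\}}]\le\psi(t)
\]
for all unit vectors $\bu,\bw,\bv$. Without the indicator, the expectation equals $1+2(\bu^\top\bw)^2$. Subtracting the three tails excluded in \eqref{eq:theta} gives
\begin{equation}\label{eq:thetalow}
\vartheta\ge2\bigl(1-\psi(0.95\tau_x)-\psi(\tau_z)-\psi(1.2\tau_h)\bigr).
\end{equation}
For $t\ge1$, integration by parts and the bound $\PP(|\xi|>t)\le\sqrt{2/\pi}\,t^{-1}e^{-t^2/2}$ give
\begin{equation}\label{eq:psi}
\psi(t)=\sqrt{2/\pi}\,(t^3+3t)e^{-t^2/2}+3\PP(|\xi|>t)\le0.8\,t(t^2+6)e^{-t^2/2}\le16\,te^{-0.45t^2}.
\end{equation}
Since $\tau_z\ge2$, the first bound in \eqref{eq:psi} yields $\psi(\tau_z)\le\rho_1$, and the second yields $\psi(0.95\tau_x)+\psi(1.2\tau_h)\le\rho_2$. Consequently
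\[
\tlb\le2(1-\rho_1-\rho_2)\le\vartheta,\qquad \tup\ge3-\psi(\tau_z)+\rho_1\ge3.
\]
Put $\kappa=\sqrt{\rho_4\tup}$, so that $\sqrt{3\rho_4}\le\kappa<\tlb\le2$. From \eqref{eq:CW} and $\tau_z\ge2$ we get $\varepsilon_0\le\sqrt{\rho_4}/32<0.04$. Choose $\delta=e^{-0.32\tau_h^2}\le\sqrt{\rho_4}$. Then $3\varepsilon_0+\delta\le\kappa$, and every stepsize in \eqref{eq:CW} satisfies
\[
\nu(\alpha_l)\le\max\{1-(\tlb-\kappa)\alpha_l,\ (\tup+\kappa)\alpha_l-1\}+\varepsilon_0\le\eup+\varepsilon_0<1.
\]
Theorem~\ref{thm:main} now applies.
\end{proof}

%-------------------------------------
\section{Proofs for Section~\ref{sec:proofs}}\label{sec:tech}

We use three standard facts. For the first two, see \cite[Corollary~5.35 and Lemma~5.2]{Ver}.
\begin{itemize}
\item[(a)] With probability at least $1-2e^{-s^2/2}$, all singular values of $\BA$ are within $\sqrt n+s$ of $\sqrt m$.
\item[(b)] For $0<s\le1$, the unit sphere of $\R^n$ has an $s$-net with at most $(3/s)^n$ points.
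\item[(c)] (Hoeffding's inequality.) For a fixed set $S$, the probability that $|\Delta[\one_S]|>s$ is at most $2e^{-2ms^2}$.
\end{itemize}

\subsection{Counting sample points}
The second bound in the next lemma is a special case of the Vapnik--Chervonenkis theorem \cite{VC}. We include a direct proof.

\begin{lemma}\label{lem:count}
Fix $\zeta>0$ and let $m\gtrsim n$. With probability at least $1-e^{-\Omega(m)}$, we have $\|\Delta[\ba\ba^\top]\|\le\zeta$, and $|\Delta[\one_S]|\le\zeta$ for all $S\in\CS_{12}$.
\end{lemma}

\begin{proof}
Take an integer $M\ge145/\zeta$ and put $\epsilon=1/M$. Let $\CN$ be an $\epsilon^2$-net as in (b), and let $\Gamma=(\epsilon\mathbb Z\cap[-M,M])\cup\{\pm\infty\}$. A \emph{grid set} is a set formed from at most $12$ half-spaces $\{\ba^\top\bv\le t\}$ with $(\bv,t)\in\CN\times\Gamma$. There are $e^{O(n)}$ grid sets. By (a), (c) and a union bound, with the stated probability we have $\|\Delta[\ba\ba^\top]\|\le\epsilon$, and $|\Delta[\one_S]|\le\epsilon$ for every grid set $S$.

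Consider any half-space $\{\ba^\top\bv\le t\}$ with $\|\bv\|=1$. Choose $\bv_0\in\CN$ within $\epsilon^2$ of $\bv$. Let $t_-$ be the largest point of $\Gamma$ with $t_-\le t-\epsilon$, and $t_+$ the smallest with $t_+\ge t+\epsilon$. The half-space agrees with $\{\ba^\top\bv_0\le t_+\}$ outside
\[
\{t_-<\ba^\top\bv_0\le t_+\}\ \cup\ \{|\ba^\top(\bv-\bv_0)|>\epsilon\}.
\]
The first of these is a grid set of Gaussian measure at most $4\epsilon/\sqrt{2\pi}+\PP(|\xi|>M)\le3\epsilon$, so its empirical measure is at most $4\epsilon$. By Markov's inequality, the second has measure at most $(1+\epsilon)\|\bv-\bv_0\|^2/\epsilon^2\le2\epsilon$ under both $\PP$ and $\PP_m$. Rounding all the half-spaces of a set $S\in\CS_{12}$ in this way produces a grid set, and changes each of $\PP(S)$ and $\PP_m(S)$ by at most $72\epsilon$. Hence $|\Delta[\one_S]|\le145\epsilon\le\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}
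Choose $\zeta>0$ with $\zeta+2\sqrt{3\zeta}\le\eta$, and assume the conclusion of Lemma~\ref{lem:count}. Let $S\in\CS_{10}$ and $\|\bw\|=1$. For $t>0$, the set $S_t=S\cap\{(\ba^\top\bw)^2>t\}$ belongs to $\CS_{12}$, and $\PP(S_t)\le\E[\xi^4]/t^2=3/t^2$. Since $\PP_m(S_t)\ge0$,
\[
-\Delta[\one_S(\ba^\top\bw)^2]=\int_0^\infty\bigl(\PP(S_t)-\PP_m(S_t)\bigr)\,dt
\le\int_0^\infty\min\Bigl\{\zeta,\frac{3}{t^2}\Bigr\}\,dt=2\sqrt{3\zeta}.
\]
The complement $S^c$ also belongs to $\CS_{10}$. Applying the same bound to it gives
\[
\Delta[\one_S(\ba^\top\bw)^2]=\Delta[(\ba^\top\bw)^2]-\Delta[\one_{S^c}(\ba^\top\bw)^2]\le\zeta+2\sqrt{3\zeta}.
\]
Thus $|\bw^\top\Delta[\one_S\,\ba\ba^\top]\bw|\le\eta$ for every unit vector $\bw$. The matrix is symmetric, so \eqref{eq:cov} follows.\qed

%-------------------------------------
\section{Conclusion and future directions}\label{sec:conclusion}

The recovery guarantee for TRGrad follows from the factorization \eqref{eq:factor}, one estimate for truncated covariance matrices, and the convexity of the positive semidefinite cone. Two questions are left for further work.
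\begin{itemize}
\item As in \cite{CW}, the constant in $m\gtrsim n$ has not been optimized, and the value our proof gives is very large. A constant close to the oversampling ratios seen in experiments would require a finer argument.
\item We have treated real measurements, the setting in which the theorem of \cite{CW} is proved. For complex measurements the accepted region is cut out by polynomial inequalities rather than half-spaces. A version of Lemma~\ref{lem:count} for such regions may give an equally short analysis of that case, and of the weighted method of \cite{CLL}.
\end{itemize}

\end{document}
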